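# The Fisher Information of a Mixture of Linear Classifiers in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixtures of $k$ linear classifiers, and more generally multi-index models, with Gaussian features and a sample size $n$ proportional to the dimension $d$. The classifiers cannot be estimated consistently in this regime. We determine how accurately one can still estimate their weights, norms and angles. Once its rotational symmetry is removed, the model is locally asymptotically normal, with an explicit information matrix that depends on $n/d$. This gives the exact minimax constant and an estimator attaining it. The result holds whenever a $k\times k$ fixed point equation has a unique, non-degenerate solution. We verify this condition at every ratio $n/d$ for logistic regression, and at all small and all large ratios for almost every logistic mixture. For these mixtures, an $O(nd)$-time algorithm achieves the rate $n^{-1/2}$ at every ratio.

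## 1. Introduction

Neyman and Scott (1948) observed that classical efficiency theory can fail when the number of nuisance parameters grows with the sample size. Mixtures of regression models (Jordan and Jacobs, 1994) raise this difficulty as soon as the features are high-dimensional. In a mixture of linear classifiers, features $X_i\in\mathbb R^d$ and labels $Y_i\in\{-1,+1\}$, $i\in[n]$, are related by

$$\Pr(Y_i=y\mid X_i)=\sum_{\ell=1}^k p_\ell\,\sigma(y\langle u_\ell,X_i\rangle),\tag{1}$$

where we take $\sigma(t)=(1+e^{-t})^{-1}$. The *shape* of the mixture consists of the weights $p_\ell$ and the inner products $\langle u_\ell,u_{\ell'}\rangle$. It describes how large the subpopulations are, how predictable they are, and how much they disagree. The remaining parameters, about $kd$ of them, only orient this shape in $\mathbb R^d$.

Sun, Ioannidis and Montanari (2014) showed that, for Gaussian features, a spectral method approximates the span of the profiles $u_\ell$ once $n/d$ is large. Their result identifies the right scaling of the sample size. Two questions arise at that scaling.

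*Consistency.* If $n/d$ stays bounded, the error in the estimated span does not vanish, and a model fitted inside that span inherits it. Can the shape be estimated consistently, even when $n/d$ is small?

*Statistical efficiency.* In fixed dimension, the best possible accuracy is the inverse Fisher information. What replaces it when $n\asymp d$? To our knowledge this is open even for $k=1$, where the shape is the signal strength of a logistic regression.

In this paper we show that almost every shape can be estimated at rate $n^{-1/2}$, for every positive ratio $\alpha=\lim n/d$. Our main result answers the second question. The experiment is locally asymptotically normal (LAN), and its information is

$$\mathcal I=\mathsf E[\bar s\,\bar s^T]+\alpha\,\langle B,\mathcal M^{-1}B\rangle .$$

All quantities here are $k$-dimensional Gaussian integrals, defined in Sections 2.3 and 3.2. The first term is the information in one label, given the best prediction of its index from the other samples. The second term appears because these predictions depend on the other labels.

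We assume that the mean and covariance of the features are known, a setting that Sun et al. single out in their conclusions. The exact constant also requires a regularity condition, which excludes phase transitions.

### 1.1 Technical contribution and related work

Later work on (1) has mostly concerned the profiles or the mixing distribution. See Chen, De and Vijayaraghavan (2022), Diakonikolas, Kane and Sun (2023) and Li, Zhang and Bing (2026), and see Damian, Lee and Bruna (2025) for general multi-index models. When $n\asymp d$, the limiting error for the profiles and the order-$n$ term of the log-likelihood have been characterized by Barbier et al. (2019), Aubin et al. (2018) and Troiani et al. (2024). Efficiency depends on differences of log-likelihoods of order one, which those results do not control.

For linear regression, the signal strength can be estimated without estimating the coefficients (Dicker, 2014), and the Gaussian random-effects likelihood is explicit (Dicker and Erdogdu, 2016). For generalized linear models, consistent estimators were proposed by Kamilov et al. (2014), Kong and Valiant (2018), Sur and Candès (2019) and Yadlowsky et al. (2021). Chen, Liu and Mukherjee (2024) give asymptotically normal moment estimators. These works do not identify the smallest possible variance in a nonlinear model.

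Removing nuisance parameters by invariance is a classical device (see Moreira, 2009). Here it produces a likelihood that is a spin glass partition function. We analyze it with the cavity interpolation of Talagrand (2011), together with the exchangeability of the truth and posterior samples. El Alaoui, Krzakala and Jordan (2020) combined these tools for the spiked Wigner model. Our three-part decomposition of overlap fluctuations goes back to de Almeida and Thouless (1978).

We add two ingredients. The first is a central limit theorem for the score under the posterior, obtained by closing the matrix-valued cavity equations with an identity on the Stiefel manifold. The second is a proof of exponential overlap concentration that needs no formula for the free energy.

## 2. Problem Formulation

### 2.1 Model

We observe $n$ i.i.d. pairs with $X_i\sim\mathcal N(0,I_d)$, labels in a finite set, and

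$$\Pr(Y_i=y\mid X_i)=f_\theta(y\mid U^TX_i).$$

The *orientation* $U\in\mathbb R^{d\times k}$ satisfies $U^TU=I$. The *shape* $\theta$ ranges over an open subset of $\mathbb R^m$. Both are unknown. Throughout, $k$ and $m$ are fixed and $n/d\to\alpha\in(0,\infty)$.

We assume that $\log f_\theta(y\mid z)$ is smooth in $(\theta,z)$. Locally uniformly in $\theta$, its first two derivatives in $z$ are bounded, and all its derivatives grow at most polynomially in $z$. In particular, $f_\theta(y\mid z)\ge ce^{-C|z|}$. We write

$$q(y,z)=\nabla_z\log f_\theta(y\mid z),\qquad s(y,z)=\nabla_\theta\log f_\theta(y\mid z).$$

Model (1) with linearly independent profiles has this form. Let $G$ be their Gram matrix, and set

$$U=[u_1,\dots,u_k]G^{-1/2},\qquad f_\theta(y\mid z)=\sum_\ell p_\ell\,\sigma\big(y(G^{1/2}z)_\ell\big).$$

Here $\theta=(p_1,\dots,p_{k-1},G)$, with $G\succ0$ and $p_1>\dots>p_k>0$.

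### 2.2 Shape Estimation

We study the following task.

> **Shape Estimation:** Given $\mathcal D=(X_i,Y_i)_{i\in[n]}$, estimate $\theta$ with the smallest asymptotic risk, in the worst case over $U$.

Let $P_\theta$ be the law of $\mathcal D$ when $U$ is uniformly distributed. Its likelihood is

$$L_n(\theta)=\int\prod_{i=1}^n f_\theta(Y_i\mid U^TX_i)\,dU .$$

The worst-case risk over $U$ is at least the risk under $P_\theta$. Conversely, a statistic that is invariant under rotations of the features has the same law for every $U$. It therefore suffices to study $P_\theta$.

### 2.3 Technical Preliminary

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product.

For a $k\times k$ matrix $0\preceq Q\preceq I$, let $V=I-Q$ and consider the channel

$$\omega\sim\mathcal N(0,Q),\qquad z\mid\omega\sim\mathcal N(\omega,V),\qquad y\mid z\sim f_\theta(\cdot\mid z).$$

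Expectation in this channel is denoted by $\mathsf E$. For a function $\psi(y,z)$, let $\bar\psi(y,\omega)=\mathsf E[\psi\mid y,\omega]$. Bayes' formula defines this for all $\omega\in\mathbb R^k$, and $\nabla\bar\psi$ is its gradient in $\omega$. Set

$$g=\bar q=\nabla_\omega\log\Pr(y\mid\omega),\qquad H=\nabla g,\qquad \Gamma(Q)=\mathsf E[gg^T].$$

Both $g$ and the symmetric matrix $H$ are bounded uniformly in $Q$. Stein's identity and the relation $\sum_yf_\theta=1$ give

$$\bar z=\omega+Vg,\quad \operatorname{Cov}(z,\psi\mid y,\omega)=V\nabla\bar\psi,\quad \mathsf E[q\mid z]=\mathsf E[g\mid\omega]=0,\quad \mathsf EH=-\Gamma.\tag{2}$$

When $V\succ0$, it follows that $K:=V^{-1}+H=V^{-1}\operatorname{Cov}(z\mid y,\omega)V^{-1}\succeq0$.

The state evolution equation is

$$Q=\Psi(Q):=I-(I+\alpha\Gamma(Q))^{-1},\qquad\text{equivalently}\qquad Q=\alpha\Gamma V.\tag{3}$$

Increasing $Q$ refines the conditioning in $g=\mathsf E[q\mid y,\omega]$. By Jensen's inequality, $\Gamma$ and $\Psi$ are therefore monotone in the positive semidefinite order. Hence the iterates $Q_t=\Psi^t(0)$ increase to a solution of (3).

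At a solution, define two self-adjoint operators on $\mathbb R^{k\times k}$:

$$\mathcal A(A)=V^{-1}AV^{-1}-\alpha\,\mathsf E[HAH],\qquad \mathcal M(A)=\mathcal A(A^T)+\alpha\,\mathsf E[gg^TAK].$$

We call $(\theta,\alpha)$ **regular** if (3) has a unique solution and both $\mathcal A$ and $\mathcal M$ are invertible there.

## 3. Shape Estimation

### 3.1 The Estimator

The estimator has two stages. The first is specific to (1), and the second applies to every model of Section 2.1.

**Pilot.** Let $T_1=\mathbb E[YX]$ and $T_3=\mathbb E[Y\,\mathrm{He}_3(X)]$, where $\mathrm{He}_3$ is the third Hermite tensor. Define

$$r_1=T_1,\qquad r_{j+1}=T_3[r_1,r_j,\cdot\,].$$

The vector $r_1$ is the mirroring direction of Sun et al., and $T_3[r_1,\cdot,\cdot]$ is a linearized version of their mirrored matrix. We call $\theta$ **generic** if $r_1,\dots,r_k$ are linearly independent.

We estimate the scalars $\langle r_i,r_j\rangle$ and $T_3[r_i,r_j,r_l]$ for $i,j,l\le k$. To do so, we split the sample into $6k$ folds and replace each occurrence of $T_1$ or $T_3$ by its empirical average on a different fold. A $k$-dimensional tensor decomposition then gives an estimate $\tilde\theta$ (Appendix C).

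More generally, we call a rotation-invariant estimator $\tilde\theta$ a **pilot at $\theta$** if $\sqrt n(\tilde\theta-\theta_n)$ is tight under $P_{\theta_n}$ whenever $\theta_n\to\theta$.

**Refinement.** We use Le Cam's construction (Le Cam and Yang, 2000). Round $\tilde\theta$ to the lattice $n^{-1/2}\mathbb Z^m$. Evaluate $\log L_n$ at the points $\tilde\theta+(e_i+e_j)/\sqrt n$ for $0\le i\le j\le m$, where $e_0=0$. Let $\hat\theta$ maximize the quadratic that interpolates these values. If this is undefined, let $\hat\theta=\tilde\theta$.

The refinement evaluates high-dimensional integrals, and we do not claim that it runs in polynomial time.

### 3.2 Main Result

At a regular pair, let $B_i=\mathsf E[g\,\nabla\bar s_i^{\,T}]\in\mathbb R^{k\times k}$ and define

$$\boxed{\;\mathcal I_{ij}=\mathsf E[\bar s_i\bar s_j]+\alpha\,\langle B_i,\mathcal M^{-1}(B_j)\rangle,\qquad i,j\in[m].\;}\tag{4}$$

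**Theorem 1.** *Let $(\theta,\alpha)$ be regular and let $\Delta_n=n^{-1/2}\nabla\log L_n(\theta)$. Under $P_\theta$, we have $\Delta_n\Rightarrow\mathcal N(0,\mathcal I)$ and, for every $h_n\to h$,*

$$\log\frac{L_n(\theta+h_n/\sqrt n)}{L_n(\theta)}=\langle h,\Delta_n\rangle-\tfrac12h^T\mathcal Ih+o_P(1).$$

**Theorem 2.** *Suppose in addition that a pilot at $\theta$ exists. Then $\mathcal I\succ0$. For every estimator $\check\theta$ and every continuous, symmetric, quasi-convex loss $\mathcal L\ge0$,*

$$\lim_{M\to\infty}\liminf_{n\to\infty}\ \sup_{|\theta'-\theta|\le M/\sqrt n}\ \sup_U\ \mathbb E_{\theta',U}\,\mathcal L\big(\sqrt n(\check\theta-\theta')\big)\ \ge\ \mathbb E\,\mathcal L\big(\mathcal N(0,\mathcal I^{-1})\big).$$

*The refined estimator satisfies $\sqrt n(\hat\theta-\theta)\Rightarrow\mathcal N(0,\mathcal I^{-1})$ for every sequence of orientations. It attains the bound for all bounded such losses.*

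**Theorem 3.** *Consider model (1).*

1. *Almost every $\theta$ is generic. At a generic $\theta$ and for every $\alpha>0$, the first stage is a pilot and uses $O(nd)$ operations.*
2. *At a generic $\theta$, the pair $(\theta,\alpha)$ is regular whenever (3) has a unique solution and $\mathcal A\succ0$. This holds for all sufficiently small and all sufficiently large $\alpha$.*
3. *If $k=1$, every $\theta$ is generic and every $(\theta,\alpha)$ is regular.*

In particular, the smallest asymptotic variance for the signal strength in logistic regression is, at every ratio $\alpha$, the inverse of

$$\mathsf E[\bar s^2]+\frac{\alpha\,(\mathsf E[g\,\bar s'])^2}{V^{-2}-\alpha\,\mathsf E[H^2]+\alpha\,\mathsf E[g^2(V^{-1}+H)]}.$$

This includes ratios at which the data are linearly separable and the maximum likelihood estimate does not exist. By contrast, at any regular pair, no estimator of $U$ has squared error asymptotically below $\operatorname{tr}V>0$ (Lemma 10).

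## 4. Proof of Theorems 1 and 2

In this section $\alpha$ stands for $n/d$, and $Q$ solves (3) for this value. By uniqueness and compactness, $Q$ converges to the solution at the limiting ratio. Thus $\mathcal A^{-1}$ and $\mathcal M^{-1}$ are bounded for large $n$.

Let $U^1,U^2,\dots$ be independent draws from the posterior of $U$, which we call *replicas*. We write $\langle\cdot\rangle$ for the posterior mean and $\mathbb E$ for expectation over both the data and the replicas. By Bayes' rule, each pair $(\mathcal D,U^a)$ has the law of $(\mathcal D,U)$. Set

$$z_i^a=U^{aT}X_i,\qquad q_i^a=q(Y_i,z_i^a),\qquad R_{ab}=U^{aT}U^b,\qquad \delta_{ab}=R_{ab}-Q\quad(a\ne b).$$

We omit the subscript $i$ when $i=n$. Under $\mathsf E$, the variables $z^1,z^2,\dots$ are conditionally independent copies of $z$ given $(y,\omega)$.

**Lemma 1.** *For every $\epsilon>0$ there is $c>0$ such that $\Pr(|\delta_{12}|>\epsilon)\le e^{-cd}$ for large $d$.*

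The proof is in Appendix B. The next lemma expresses the overlap $R_{ab}$ as an average over samples.

**Lemma 2.** *Let $\varphi$ be a bounded function of the data and finitely many replicas, smooth in the latter. Define the matrix $\partial_{ab}\varphi$ by letting $\operatorname{tr}(A\,\partial_{ab}\varphi)$ be the derivative of $\varphi$ when $U^a$ moves in the direction $U^bA-U^aA^TR_{ba}$. Then*

$$(d-1)\,\mathbb E[R_{ab}\varphi]=\mathbb E\Big[\varphi\sum_{i=1}^n\big(q_i^az_i^{bT}-z_i^aq_i^{aT}R_{ab}\big)\Big]+\mathbb E\,\partial_{ab}\varphi .\tag{5}$$

*Proof.* Let $\nabla_{ij}$ differentiate along $U^a\mapsto\exp(t(e_ie_j^T-e_je_i^T))U^a$. Such derivatives integrate to zero under the uniform measure. The stated direction is the vector field $\sum_{i,j}M_{ij}\nabla_{ij}$, where $M=U^bAU^{aT}$. Its divergence is

$$\sum_{i,j}\nabla_{ij}M_{ij}=-(d-1)\operatorname{tr}M=-(d-1)\operatorname{tr}(AR_{ab}).$$

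Along this field, $z_i^a$ has velocity $A^Tz_i^b-R_{ab}Az_i^a$. Integration by parts against the posterior density gives (5). ∎

The sum $\sum_iz_i^aq_i^{aT}$ has i.i.d. centered terms, so its $L^2$ norm is $O(\sqrt n)$. By Cauchy–Schwarz, replacing $R_{ab}$ by $Q$ on the right of (5) costs $O(1+n\,\mathbb E[|\varphi||\delta_{ab}|^2])$. Define

$$\psi^{ab}=q^az^{bT}-z^aq^{aT}Q .$$

By (2) and (3), $\alpha\,\mathsf E\psi^{ab}=Q$. If $\varphi$ is symmetric in the samples, we obtain

$$\mathbb E[\delta_{ab}\varphi]=\alpha\,\mathbb E[(\psi^{ab}-\mathsf E\psi^{ab})\varphi]+d^{-1}\mathbb E\,\partial_{ab}\varphi+O\big(n^{-1}+\mathbb E[|\varphi||\delta_{ab}|^2]\big).\tag{6}$$

We next expand the right side in terms of the array $x_{ab}=\mathbb E[\delta_{ab}\varphi]$. Call a replica *fresh* if $\varphi$ does not depend on it, and let $\bullet,\circ$ be two fresh replicas. Write

$$x_{ab}=x_0+v_a+v_b^T+w_{ab},$$

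where $x_0=x_{\bullet\circ}$ and $v_a=x_{ac}-x_0$ for any fresh $c\neq a$. The matrix $x_0$ is symmetric, and $v$ and $w$ vanish whenever one of their indices is fresh. Put

$$\rho_a=\sum_{c\ne a}(v_c^T+w_{ac}),\qquad \tau=\sum_{a<b}w_{ab}.$$

For $\psi=\psi_1(y,z^a)\psi_2(y,z^b)$ with $a\neq b$, define

$$\Lambda_x\psi=\mathsf E\Big[\nabla\bar\psi_1^Tx_{ab}\nabla\bar\psi_2+\bar\psi_2\nabla\bar\psi_1^T\rho_ag+\bar\psi_1\nabla\bar\psi_2^T\rho_bg+(\bar\psi_1\bar\psi_2-\mathsf E\psi)\,g^T\tau g\Big],\tag{7}$$

and extend $\Lambda_x$ linearly.

**Lemma 3.** *Let $\varphi$ be a bounded function of the first $n-1$ samples and of $U^1,\dots,U^r$. Let $\psi(y,z^1,\dots,z^r)$ be smooth with polynomially bounded derivatives, and evaluate it at the last sample. Put $\delta_*=\max_{a<b\le r+4}|\delta_{ab}|$. Then*

$$\big|\mathbb E[(\psi-\mathsf E\psi)\varphi]\big|\le C\,\mathbb E[|\varphi|\delta_*].$$

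*If $\psi$ is a sum of products as in (7), then*

$$\mathbb E[(\psi-\mathsf E\psi)\varphi]=\Lambda_x\psi+O(\mathbb E[|\varphi|\delta_*^2]).$$

The proof is in Appendix A. By increasing $r$, we may let $\psi$ involve $\bullet$ and $\circ$. Together, (6) and Lemma 3 give a linear system for $x$. This system is triangular.

**Lemma 4.** *Let $\mathcal E_{ab}=x_{ab}-\alpha\Lambda_x\psi^{ab}$. For distinct non-fresh $a,b$,*

$$\begin{aligned}
\mathcal A(w_{ab})V&=\mathcal E_{ab}-\mathcal E_{a\circ}-\mathcal E_{\bullet b}+\mathcal E_{\bullet\circ},\\
\mathcal M(v_b)V&=\mathcal E_{\bullet b}-\mathcal E_{\bullet\circ}+O(|w|),\\
\mathcal A(x_0)V&=\mathcal E_{\bullet\circ}+O(|v|+|w|).
\end{aligned}$$

*Proof.* The Jacobians of $\bar q$ and $\bar z$ are $H$ and $VK$. Hence (7) gives

$$\Lambda_x\psi^{ab}=\mathsf E[Hx_{ab}K]V+\mathsf E[gg^T\rho_b^TK]V+J(\rho_a,\tau),$$

where $J$ is a bounded linear map that does not depend on $a$ or $b$. Since $\mathsf EH=-\Gamma$ and $I+\alpha\Gamma=V^{-1}$, every matrix $A$ satisfies $A-\alpha\mathsf E[HAK]V=\mathcal A(A)V$. Therefore

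$$\mathcal E_{ab}=\mathcal A(x_{ab})V-\alpha\,\mathsf E[gg^T\rho_b^TK]V-\alpha J(\rho_a,\tau).$$

In the first combination, the last two terms cancel. In the second, $J$ cancels, while $x_{\bullet b}-x_{\bullet\circ}=v_b^T$ and $\rho_b-\rho_\circ=-v_b^T+O(|w|)$. The third line holds because $\rho$ and $\tau$ are $O(|v|+|w|)$. ∎

**Lemma 5.** $\mathbb E|\delta_{12}|^2\le C/n$.

*Proof.* Take $\varphi$ to be an entry of $\delta_{12}$, so that $\partial_{ab}\varphi=O(1)$. By (6) and Lemma 3, every $\mathcal E_{ab}$ is $O(n^{-1}+\mathbb E|\delta_{12}|^3)$. Lemma 4 gives the same bound for $w$, then for $v$, then for $x_0$. Summing over entries,

$$\mathbb E|\delta_{12}|^2\le C/n+C\epsilon\,\mathbb E|\delta_{12}|^2+C\Pr(|\delta_{12}|>\epsilon).$$

Choose $\epsilon=1/(2C)$ and apply Lemma 1. ∎

Now let $S(U)=n^{-1/2}\sum_is(Y_i,U^TX_i)$ and $S_a=S(U^a)$. Then $\Delta_n=\langle S\rangle$. Let $\mathcal I_0=\mathsf E[ss^T]$ be the information when $U$ is known, and put $W=\mathcal I_0-\mathcal I$.

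**Lemma 6.** *Fix $t_1,\dots,t_r\in\mathbb R^m$ and let $\varphi=\exp(\mathrm i\sum_c\langle t_c,S_c\rangle)$. Then*

$$\mathbb E[(S_1-\Delta_n)\varphi]=\mathrm iWt_1\,\mathbb E\varphi+O(n^{-1/2}).$$

*Proof.* Write $s^c=\langle t_c,s(y,z^c)\rangle$. Then $\varphi=\varphi^-\exp(\mathrm in^{-1/2}\sum_cs^c)$, where $\varphi^-$ does not involve the last sample. By Lemma 5, the arrays $x$ defined by $\varphi$ and by $\varphi^-$ differ by $O(1/n)$. Expand the exponential to first order and apply both parts of Lemma 3. This gives

$$\mathbb E[(\psi-\mathsf E\psi)\varphi]=\Lambda_x\psi+\frac{\mathrm i\,\mathbb E\varphi}{\sqrt n}\sum_c\mathsf E[(\psi-\mathsf E\psi)s^c]+O(1/n).\tag{8}$$

By symmetry of the samples,

$$d^{-1}\mathbb E\,\partial_{ab}\varphi=\frac{\mathrm i\alpha}{\sqrt n}\,\mathbb E\big[\varphi\,\big(\nabla s^a\,z^{bT}-z^a(\nabla s^a)^TR_{ab}\big)\big].$$

Lemmas 3 and 5 show that this equals $\kappa_a+O(1/n)$, where $\kappa_a$ does not depend on $b$. Thus (6) becomes

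$$\mathcal E_{ab}=\frac{\mathrm i\alpha\,\mathbb E\varphi}{\sqrt n}\sum_c\mathsf E[(\psi^{ab}-\mathsf E\psi^{ab})s^c]+\kappa_a+O(1/n).$$

We insert this in Lemma 4. Its first line involves

$$\psi^{ab}-\psi^{a\circ}-\psi^{\bullet b}+\psi^{\bullet\circ}=(q^a-q^\bullet)(z^b-z^\circ)^T.$$

Given $(y,\omega)$, the two factors are independent and centered, and $s^c$ can share a replica with at most one of them. The expectation therefore vanishes, and $w=O(1/n)$.

The second line involves $\psi^{\bullet b}-\psi^{\bullet\circ}=q^\bullet(z^b-z^\circ)^T$. Only $c=b$ contributes. By (2), it contributes $B(t_b)V$, where $B(t)=\sum_it_iB_i$. Hence

$$v_b=\frac{\mathrm i\alpha\,\mathbb E\varphi}{\sqrt n}\,\mathcal M^{-1}(B(t_b))+O(1/n).\tag{9}$$

Finally, apply (8) to $\psi=\langle h,s(y,z^1)-s(y,z^\bullet)\rangle$. Since $\rho_1-\rho_\bullet=-v_1^T+O(1/n)$, equation (7) gives $\Lambda_x\psi=-\langle B(h),v_1\rangle+O(1/n)$. Consequently,

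$$\mathbb E[\langle h,S_1-S_\bullet\rangle\varphi]=\mathrm i\,\mathbb E\varphi\,\Big(h^T\mathsf E[\operatorname{Cov}(s\mid y,\omega)]\,t_1-\alpha\langle B(h),\mathcal M^{-1}(B(t_1))\rangle\Big)+O(n^{-1/2}).$$

The expression in parentheses is $h^TWt_1$. Averaging over the fresh replica replaces $S_\bullet$ by $\Delta_n$. ∎

*Proof of Theorem 1.* Let $\nu_n$ be the posterior law of $S$. Since $\mathbb E|S|^2=\operatorname{tr}\mathcal I_0$, these random measures are tight in the Wasserstein-1 topology. Let $\nu$ be a subsequential limit in distribution, with mean $\Delta$ and characteristic function $\hat\nu$. Lemma 6 and uniform integrability give

$$\mathbb E\Big[\int(\xi-\Delta-\mathrm iWt_1)\,e^{\mathrm i\langle t_1,\xi\rangle}\,\nu(d\xi)\ \prod_{c=2}^r\hat\nu(t_c)\Big]=0 .$$

The products are closed under multiplication and conjugation, and they generate the $\sigma$-field of $\nu$. So the integral vanishes almost surely, for all $t_1$ by continuity. This says that $\nabla\hat\nu(t)=(\mathrm i\Delta-Wt)\hat\nu(t)$, that is, $\nu=\mathcal N(\Delta,W)$.

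Hence the posterior law of $S-\Delta_n$ converges in probability to $\mathcal N(0,W)$. Unconditionally, $S\Rightarrow\mathcal N(0,\mathcal I_0)$ by the ordinary central limit theorem. Dividing characteristic functions gives $\Delta_n\Rightarrow\mathcal N(0,\mathcal I)$.

The likelihood ratio in the theorem equals $\langle Z\rangle$, where

$$Z(U)=\prod_i\frac{f_{\theta+h_n/\sqrt n}(Y_i\mid U^TX_i)}{f_\theta(Y_i\mid U^TX_i)}=\exp\big(\langle h,S\rangle-\tfrac12h^T\mathcal I_0h+o_P(1)\big).$$

The expansion is Taylor's theorem for the i.i.d. pairs $(U^TX_i,Y_i)$. Both $Z$ and its limit in law have mean one, so $Z$ is uniformly integrable. We may therefore truncate it and use the posterior limit of $S$. This yields

$$\langle Z\rangle=\exp\big(\langle h,\Delta_n\rangle+\tfrac12h^TWh-\tfrac12h^T\mathcal I_0h\big)+o_P(1).\qquad∎$$

*Proof of Theorem 2.* Suppose $\mathcal Ih=0$ with $h\neq0$. By Theorem 1, the total variation distance between $P_{\theta+th/\sqrt n}$ and $P_\theta$ tends to zero for each $t$. The same then holds for some $t_n\to\infty$ with $t_n=o(\sqrt n)$. A pilot separates these two laws, which is a contradiction. So $\mathcal I\succ0$.

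The lower bound is the local asymptotic minimax theorem for LAN experiments (van der Vaart and Wellner, 1996, Theorem 3.11.5), applied to $(P_\theta)$.

For each $M$, only boundedly many lattice points lie within $M/\sqrt n$ of $\theta$, and Theorem 1 applies at each of them. By tightness of the pilot, the interpolating quadratic is $\text{const}+\langle h,\Delta_n\rangle-\frac12h^T\mathcal Ih$, up to $o_P(1)$ errors in its coefficients. Thus

$$\sqrt n(\hat\theta-\theta)=\mathcal I^{-1}\Delta_n+o_P(1).$$

Le Cam's third lemma gives the same centered limit under every sequence $\theta+h_n/\sqrt n$ with $h_n\to h$. Since $\hat\theta$ is rotation-invariant, its law does not depend on $U$. ∎

## 5. Proof of Theorem 3

Part 1 is proved in Appendix C. For the other parts we need the derivative of $\Gamma$.

Take $A\succeq0$, and let $\omega_t$ be a Brownian motion with covariance $Q+tA$, with $z-\omega_t$ independent of its past. Then $g(y,\omega_t)$, computed at $Q+tA$, is the conditional expectation of $q$ given $y$ and the path up to time $t$. It is thus a bounded martingale, with quadratic variation $HAH\,dt$. Hence

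$$D\Gamma(Q)[A]=\mathsf E[HAH].\tag{10}$$

By linearity this holds for all symmetric $A$ when $0\prec Q\prec I$. If $\|H\|_{\rm op}\le L$, it follows that $\Gamma$ is $L^2$-Lipschitz on $\{0\preceq Q\preceq I\}$.

**A single classifier.** The logistic likelihood is log-concave, and so is its Gaussian convolution. Together with $K\ge0$, this gives $-1/V\le H\le0$. Every solution of (3) lies in $(0,1)$ and satisfies

$$\Psi'(Q)=\alpha V^2\,\mathsf E[H^2]\le\alpha V\,\mathsf E[-H]=Q<1.$$

Every crossing of the diagonal is a strict down-crossing, so there is only one. Moreover, $\mathcal M\ge\mathcal A=V^{-2}(1-\Psi'(Q))>0$. Since $r_1\ne0$, part 3 follows.

**Full rank.** From now on $\theta$ is generic. Let $F(z)=\mathbb E[Y\mid z]$. In the coordinates $z$, we have $T_1=\mathsf E\nabla F$ and $T_3=\mathsf E\nabla^3F$.

Suppose $\Gamma(Q)e=0$. Then $\mathsf E[\partial_eF\mid\omega]$ vanishes on the range of $Q$. Differentiating along this range and averaging gives $\langle T_1,e\rangle=0$ and $T_3[a,b,e]=0$ for all $a,b$ in the range. By induction, the range of $Q_t$ contains $r_1,\dots,r_t$. Thus $\Gamma(Q_{k-1})\succ0$ and $Q_k\succ0$. By monotonicity, every solution of (3) is positive definite.

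**Small and large ratios.** If $\alpha L^2<1$, then $\Psi$ is a contraction and $\mathcal A\succ0$.

For $\alpha\ge1$, every solution dominates the matrix $Q_{k-1}$ computed at ratio one. On the set of matrices dominating it, $\Gamma\succeq cI$ with $c>0$ independent of $\alpha$. On that set, $\Psi$ has Lipschitz constant at most $\alpha L^2/(1+c\alpha)^2$. At a solution, $\mathcal A\succeq(1+c\alpha)^2-\alpha L^2$. For large $\alpha$, the solution is therefore unique and $\mathcal A\succ0$.

**Invertibility of $\mathcal M$.** Suppose $\mathcal A\succ0$. Since $K\succeq0$, the operator $\mathcal M$ is positive definite on symmetric matrices. We show that it is negative definite on the matrices $A=\Omega Q$ with $\Omega$ antisymmetric. The two subspaces have dimensions adding up to $k^2$, so this implies invertibility.

Consider the score $s=q^T\Omega z$ of a rotation of the kernel $f_\theta$. Stein's identity gives

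$$\bar s=g^T\Omega\omega-\operatorname{tr}\big(A(H+gg^T)\big).$$

For a vector field $\chi(y,\omega)$, integration by parts in $\omega$ gives

$$\mathsf E\langle\Omega\omega,\chi\rangle=\sum_{c,a}A_{ca}\,\mathsf E[(\partial_a+g_a)\chi_c].$$

Let $B=\mathsf E[g\nabla\bar s^T]$. The choice $\chi=\bar sg$ yields $\mathsf E\bar s^2=\langle A,B\rangle$. Next, differentiate $\bar s$ and use $\chi_c=g_iH_{cj}$. The derivatives of $H$ cancel, leaving

$$B=\mathsf E[HA^TH-gg^TAH]+\Gamma\Omega=-\alpha^{-1}\mathcal M(A).$$

The last equality uses $\alpha\Gamma=V^{-1}Q$. Hence $\langle A,\mathcal M(A)\rangle=-\alpha\,\mathsf E\bar s^2$.

If this is zero, then $Q\succ0$ forces the Gaussian convolution of $\langle\nabla f_\theta,\Omega z\rangle$ to vanish everywhere. So $f_\theta$ is invariant under $e^{t\Omega}$, and so are $r_1,\dots,r_k$. These vectors span $\mathbb R^k$, hence $\Omega=0$. ∎

The last computation also provides a check on (4). A rotation of the kernel can be absorbed into $U$, so it must carry no information. Indeed, (4) assigns it the value $\mathsf E\bar s^2-\langle B,A\rangle=0$.

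## 6. Conclusions

The shape of a generic mixture of linear classifiers can be estimated at the parametric rate from any number of samples proportional to the dimension, although the classifiers themselves cannot be recovered. At regular ratios, formula (4) plays the role of the Fisher information.

Three problems remain open. The first is to attain the constant in polynomial time, since our fast estimator is only shown to attain the rate. The second is to treat ratios at which (3) has several solutions. Section 4 applies to any non-degenerate solution for which Lemma 1 holds, so only that lemma needs to be extended. The third is to determine how much information is lost when the feature covariance is unknown.

## Appendix A. Proof of Lemma 3 (Removing One Sample)

Let $\mathbb E^-$ and $\langle\cdot\rangle^-$ refer to the model with $n-1$ samples. Attach to each replica an independent $\xi\sim\mathcal N(0,I_k)$, which is also averaged by $\langle\cdot\rangle^-$. Take independent $X\sim\mathcal N(0,I_d)$ and $\omega\sim\mathcal N(0,Q)$, and define

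$$z_t=\sqrt t\,U^TX+\sqrt{1-t}\,(\omega+V^{1/2}\xi),$$

$$\Phi_t(\psi,\varphi)=\mathbb E^-\Bigg[\varphi\sum_y\psi(y,z_t^1,\dots,z_t^r)\,\frac{\prod_{a\le r}f_\theta(y\mid z_t^a)}{\big(\langle f_\theta(y\mid z_t)\rangle^-\big)^{r-1}}\Bigg].$$

Bayes' rule gives $\Phi_1=\mathbb E[\psi\varphi]$, while $\Phi_0=\mathsf E\psi\cdot\mathbb E^-\varphi$.

For fixed $U$, the vector $z_t$ is standard Gaussian. Also, by Jensen's inequality,

$$(\langle f_\theta\rangle^-)^{-j}\le\langle f_\theta^{-j}\rangle^-\le C\langle e^{C|z_t|}\rangle^-.$$

Integrating out $(X,\omega,\xi)$ therefore gives $|\Phi_t|\le C\,\mathbb E^-|\varphi|$. Since the denominator is at most one, we also get

$$c\,\mathbb E^-|\varphi|\le\mathbb E|\varphi|\le C\,\mathbb E^-|\varphi|.\tag{11}$$

Now differentiate in $t$ and integrate by parts in $X$, $\omega$ and $\xi$. Terms in which one replica is differentiated twice cancel, because $U^TU=Q+V$. Derivatives of the denominator introduce two further replicas. Writing $D_a\psi=\nabla_{z^a}\psi+q(y,z^a)\psi$, we obtain

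$$\frac{d}{dt}\Phi_t(\psi,\varphi)=\sum_{a<b\le r+2}c_{ab}\sum_{i,j}\Phi_t\big(D_{a,i}D_{b,j}\psi,\ (\delta_{ab})_{ij}\varphi\big).\tag{12}$$

The coefficients are

$$c_{ab}=1\ \ (b\le r),\qquad c_{a,r+1}=1-r,\quad c_{a,r+2}=0\ \ (a\le r),\qquad c_{r+1,r+2}=\tfrac{r(r-1)}2.$$

The right side of (12) consists of terms of the original form, with $r+2$ replicas. Hence $|\Phi_t'|\le C\,\mathbb E[|\varphi|\delta_*]$ and $|\Phi_t''|\le C\,\mathbb E[|\varphi|\delta_*^2]$. The first bound, applied to $\psi-\mathsf E\psi$, proves the first claim.

For the second claim, it remains to compute $\Phi_0'$. The first bound, applied to the pair $(1,\delta_{ab}\varphi)$, shows that $\mathbb E^-[\delta_{ab}\varphi]=x_{ab}+O(\mathbb E[|\varphi|\delta_*^2])$. Up to this error,

$$\Phi_0'=\sum_{a<b}c_{ab}\,\mathsf E\big[D_a^Tx_{ab}D_b(\psi-\mathsf E\psi)\big].$$

Given $(y,\omega)$, the replicas are independent and $\overline{D\psi_1}=\nabla\bar\psi_1+g\bar\psi_1$. The coefficient of the term with one gradient, on replica $a$, is

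$$\sum_{c\le r,\,c\ne a}x_{ac}-(r-1)x_{a,r+1}=\rho_a.$$

The term with no gradient contains $g^T(\sum c_{ab}x_{ab})g$. In it the contributions of $x_0$ and of each $v_a$ cancel, leaving $g^T\tau g$. This gives (7). ∎

The interpolation can be carried out conditionally on the first $n-1$ samples. Hence (11) and the bound on $\Phi_t'$ remain valid if we add side information on $U$, and if $Q$ is a function of this information and those samples. In that case $\Phi_0=\mathbb E^-[\varphi\,\mathsf E\psi]$.

## Appendix B. Proof of Lemma 1 (Concentration of the Overlap)

Here $\alpha$ is the limiting ratio and $Q$ is the unique solution of (3). An event is *overwhelming* if its probability is at least $1-e^{-cd}$ for some $c>0$ and all large $d$.

We show that the squared error $\operatorname{tr}V$ can be approached, and cannot be beaten, with overwhelming probability. An atypical overlap would allow us to beat it. As in Barbier (2021), we use a side channel

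$$\Xi=\sqrt{\lambda d}\,U+N,$$

where $N\in\mathbb R^{d\times k}$ is standard Gaussian.

Let $\mathbf X$ be the $n\times d$ feature matrix. Call a real function $T(\mathbf X,Y,N)$ *stable* if, for all $M,\eta>0$, there is an $\epsilon>0$ with the following property, uniformly in $d$. Whenever $\|\mathbf X\|_{\rm op},|N|\le M\sqrt d$, moving $(\mathbf X,N)$ by at most $\epsilon\sqrt d$ and changing at most $\epsilon d$ labels changes $T$ by at most $\eta$.

**Lemma 7.** *Fix $U$ and $\eta>0$. A stable function is within $\eta$ of its median with overwhelming probability.*

*Proof.* Generate $Y_i$ by comparing the cumulative sums of $f_\theta(\cdot\mid U^TX_i)$ with the normal distribution function of an independent Gaussian $\zeta_i$. These thresholds are Lipschitz in $X_i$.

Consider the set of $(\mathbf X,N,\zeta)$ on which $T$ is at most its median, the norm bounds hold, and at most $C\sqrt\epsilon\,d$ comparisons have margin below $\sqrt\epsilon$. For suitable $M$ and $C$, it has probability at least $1/3$. By Gaussian isoperimetry, its $\epsilon\sqrt d$-neighborhood is overwhelming.

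A move of this size changes at most $C\epsilon d$ margins by more than $\sqrt\epsilon$. It therefore changes $O(\sqrt\epsilon\,d)$ labels. Taking $\epsilon$ small proves the upper bound, and the lower bound is symmetric. ∎

**Lemma 8.** *For each $\eta>0$ there is an estimator $\hat U(\mathcal D)$ such that $|\hat U^T\hat U-Q|+|\hat U^TU-Q|\le\eta$ with overwhelming probability.*

*Proof.* Let $V_t=I-Q_t$, and let $g_t$ be the function $g$ at $Q_t$, applied row by row. Starting from $\hat U^0=0$ and $\mathbf g^{-1}=0$, run the message passing iteration

$$\mathbf g^t=g_t(Y,\ \mathbf X\hat U^t-\mathbf g^{t-1}V_t),\qquad \hat U^{t+1}=\big(d^{-1}\mathbf X^T\mathbf g^t+\alpha\hat U^t\Gamma(Q_t)\big)V_{t+1}.$$

State evolution states that, for each fixed $t$, both $\hat U^{tT}\hat U^t$ and $\hat U^{tT}U$ converge in probability to $Q_t$ (Javanmard and Montanari, 2013; see Aubin et al., 2018, and Troiani et al., 2024, for this form). By uniqueness, $Q_t\to Q$.

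The functions $g_t$ are bounded and Lipschitz in $\omega$. By induction on $t$, a perturbation as in the definition of stability moves $\hat U^t$ by $O(\sqrt\epsilon)$. So the entries of both matrices are stable, and Lemma 7 applies. ∎

**Lemma 9.** *Let $\operatorname{mmse}(\lambda)=\mathbb E\,|U-\mathbb E[U\mid\mathcal D,\Xi]|^2$. Then*

$$\liminf_{\lambda_0\downarrow0}\ \liminf_{d\to\infty}\ \frac1{\lambda_0}\int_0^{\lambda_0}\operatorname{mmse}(\lambda)\,d\lambda\ \ge\ \operatorname{tr}V .$$

*Proof.* In this proof, replicas are drawn given $(\mathcal D,\Xi)$. Let $C_\lambda$ be the posterior covariance of $U$, a $dk\times dk$ matrix. We use the identity $\operatorname{mmse}'(\lambda)=-d\,\mathbb E|C_\lambda|^2$ (Payaró and Palomar, 2009). It gives $\int_0^1\mathbb E|C_\lambda|^2d\lambda\le k/d$.

Thus every subsequence has a further subsequence along which $\mathbb E|C_\lambda|^2\to0$ for almost every $\lambda$. Fix such a $\lambda>0$. The posterior variance of $R_{12}$ is $O(\|C_\lambda\|_{\rm op})$, so $\mathbb E|R_{12}-R_{34}|\to0$. By (11), the same holds under $\mathbb E^-$. Consequently, $R_{12}$ is close in $L^1$ to

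$$Q^-=(\langle U\rangle^-)^T\langle U\rangle^-,\qquad 0\preceq Q^-\preceq I.$$

Repeat the proof of Lemma 2 with a smooth test function $\varphi(R_{12})$. The log-density now has the extra term $\sqrt{\lambda d}\,\langle\Xi,U^1\rangle$. Each replica is exchangeable with the truth, so $\Xi^TU^a=\sqrt{\lambda d}\,I+O_{L^2}(1)$. We obtain

$$\mathbb E[R_{12}\varphi]=\alpha\,\mathbb E[q^1z^{2T}\varphi]+\lambda\,\mathbb E[(I-R_{12})\varphi]+o(1).$$

Apply the interpolation of Appendix A at $Q^-$, first with $\psi=q^1z^{2T}$ and then with $\psi=1$. Let $\hat R$ be the projection of $R_{12}$ onto $\{0\preceq Q'\preceq I\}$. The result is

$$\mathbb E\big[\varphi(R_{12})\,F_\lambda(\hat R)\big]\to0,\qquad F_\lambda(Q'):=Q'-(\alpha\Gamma(Q')+\lambda I)(I-Q').$$

By uniform approximation this extends to continuous $\varphi$. Taking $\varphi$ to be the entries of $F_\lambda(\hat R)$ gives $\mathbb E|F_\lambda(\hat R)|^2\to0$.

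As $\lambda\downarrow0$, the zeros of $F_\lambda$ converge to the unique zero $Q$ of $F_0$. Since $\operatorname{mmse}(\lambda)=k-\mathbb E\operatorname{tr}R_{12}$, Fatou's lemma completes the proof. ∎

**Lemma 10.** *For every $\gamma>0$ and every randomized estimator $\check U(\mathcal D)$, the event $|U-\check U|^2>\operatorname{tr}V-\gamma$ is overwhelming.*

*Proof.* Let $e^{-\mathsf h}$ be the conditional density of $\Xi$ given $\mathcal D$, evaluated at $\Xi$. Put $\mathsf h_0=\frac{dk}2\log(2\pi e)$. The identity of Guo, Shamai and Verdú (2005) and Lemma 9 give, for a small fixed $\lambda$ and large $d$,

$$\mathbb E\mathsf h=\mathsf h_0+\frac d2\int_0^\lambda\operatorname{mmse}\ \ge\ \mathsf h_0+\frac{d\lambda}2\Big(\operatorname{tr}V-\frac\gamma4\Big).$$

The law of $\mathsf h$ given $U$ does not depend on $U$. Moreover, $\mathsf h/d$ is stable. Indeed, uniformly in the orientation, the allowed move of $(\mathbf X,N)$ changes the log-likelihoods by $O(\epsilon d)$. Changing $\epsilon d$ labels changes them by $O(\epsilon d+\sqrt{\epsilon d}\,\|\mathbf X\|_{\rm op})$.

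Since $|\mathsf h|\le C(d+|N|^2)$, the mean and median of $\mathsf h$ differ by $o(d)$. By Lemma 7, with overwhelming probability,

$$\mathsf h\ge\mathsf h_0+\frac{d\lambda}2\Big(\operatorname{tr}V-\frac\gamma2\Big).\tag{13}$$

Now suppose $|U-\check U|^2\le\operatorname{tr}V-\gamma$. The matrix $N$ is independent of $(U,\check U)$. Outside an exponentially small event, $\Xi$ then lies in the ball centered at $\sqrt{\lambda d}\,\check U$ with squared radius $dk+d\lambda(\operatorname{tr}V-3\gamma/4)$. The log-volume of this ball is at most

$$\mathsf h_0+\frac{d\lambda}2\Big(\operatorname{tr}V-\frac{3\gamma}4\Big).$$

Given $(\mathcal D,\check U)$, the density of $\Xi$ is still $e^{-\mathsf h}$. So the probability that $\Xi$ lies in the ball and (13) holds is at most $e^{-d\lambda\gamma/8}$. ∎

*Proof of Lemma 1.* Take $\hat U$ from Lemma 8, and put $E=U-\hat U$ and $E'=U^1-\hat U$. Lemma 8 applies to both $U$ and $U^1$. With overwhelming probability, therefore,

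$$|E|^2\le\operatorname{tr}V+C\eta,\qquad E'^TE'\preceq2I,\qquad E'^TE=U^{1T}U-Q+O(\eta).$$

Suppose that entry $(i,j)$ of $U^{1T}U-Q$ exceeds $\epsilon$ in absolute value. Then one of the two randomized estimators $\hat U\pm\frac\epsilon2E'e_ie_j^T$ has squared error at most $\operatorname{tr}V+C\eta-\epsilon^2/2$. Choose $\eta$ small and apply Lemma 10 to these $2k^2$ estimators. Since $(U^1,U)$ has the law of $(U^1,U^2)$, the lemma follows. ∎

## Appendix C. The Pilot Estimator

Write $u_\ell=\beta_\ell\hat u_\ell$ with $\beta_\ell>0$ and $|\hat u_\ell|=1$. For $Z\sim\mathcal N(0,1)$, let $c_j(\beta)=\mathbb E[(2\sigma(\beta Z)-1)\mathrm{He}_j(Z)]$. Then

$$T_1=\sum_\ell p_\ell c_1(\beta_\ell)\,\hat u_\ell,\qquad T_3=\sum_\ell p_\ell c_3(\beta_\ell)\,\hat u_\ell^{\otimes3}.$$

By Stein's identity, $c_1>0$ and $c_3/c_1=\mathbb E_\beta Z^2-1$, where $\mathbb E_\beta$ reweights the Gaussian density by $\sigma'(\beta z)$. This ratio tends to zero as $\beta\downarrow0$. Its derivative is $-\operatorname{Cov}_\beta(Z^2,\,Z\tanh(\beta Z/2))$, which is negative because both functions increase with $|Z|$. Hence $c_3<0$, and $\beta$ is a smooth function of $c_3/c_1$.

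**Genericity.** The Gram determinant of $r_1,\dots,r_k$ is analytic on the convex parameter set. Consider orthogonal profiles of equal norm. On their span, $T_3[r_1,\cdot,\cdot]$ has distinct eigenvalues, proportional to $p_\ell^2$, and $r_1$ has a nonzero component along each eigenvector. The determinant is then nonzero by Vandermonde's formula. It is therefore nonzero almost everywhere.

**Accuracy of the moments.** Each scalar involves at most $6k-2$ tensors. They are estimated on independent folds, so the estimate is unbiased.

We claim that each estimated vector $\hat r$ satisfies $\|\operatorname{Cov}\hat r\|_{\rm op}\le C/n$. Since $d=O(n)$, this also gives $\mathbb E|\hat r|^2\le C$. The claim is clear for $\hat T_1$. For independent $\hat r,\hat r'$ satisfying it, and a unit vector $e$,

$$\operatorname{Var}\hat T_3[\hat r,\hat r',e]\le\frac Cn\,\mathbb E|\hat r|^2\,\mathbb E|\hat r'|^2+\operatorname{Var}T_3[\hat r,\hat r',e]\le\frac{C'}n .$$

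The last step holds because $T_3$ is supported on a $k$-dimensional subspace. This proves the claim by induction.

The same conditioning shows that each scalar estimate has variance $O(1/n)$, locally uniformly in $\theta$. The estimates are rotation-invariant. Each contraction costs $O(d)$ operations per sample.

**Reconstruction.** At a generic $\theta$, the vectors $r_j$ form a basis of the span of the profiles. Whitening by their Gram matrix turns the scalars into the coordinates of $T_1$ and $T_3$ in an orthonormal basis.

Draw independent standard Gaussians $\xi,\xi'\in\mathbb R^k$. Almost surely, the matrix $T_3[\xi,\cdot,\cdot]\,T_3[\xi',\cdot,\cdot]^{-1}$ has the simple eigenvalues $\langle\hat u_\ell,\xi\rangle/\langle\hat u_\ell,\xi'\rangle$, with eigenvectors $\hat u_\ell$ (Leurgans, Ross and Abel, 1993). Their signs are fixed by requiring positive coefficients in $T_1$.

Linear least squares now gives $p_\ell c_1(\beta_\ell)$ and $p_\ell c_3(\beta_\ell)$. These determine $\beta_\ell$, then $p_\ell$, and hence $\theta$ after sorting the weights. Every step is smooth near the true moments. Thus $\tilde\theta$ is a pilot, which proves part 1 of Theorem 3. ∎
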